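# SECOND-ORDER NECESSARY CONDITIONS FOR DISCRETE MINIMAX PROBLEMS WITH MORE FUNCTIONS THAN VARIABLES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $C\subset X$ a closed convex set and $K\subset Y$ a closed convex cone. Given twice continuously differentiable maps $f_1,\dots,f_N:X\to\mathbb R$ and $F:X\to Y$, we study the discrete minimax problem

$$(P)\qquad\begin{cases}\text{minimize }\ \max\limits_{1\le i\le N}f_i(x),\\ \text{subject to }F(x)\in K,\ x\in C.\end{cases}$$

Luu [16] treats first-order conditions for (P), where one Lagrange multiplier serves all directions. In the second-order conditions of Dem'yanov and Malozemov [11] and of Ben-Tal and Zowe [7], the multiplier depends on the direction. We ask how large a subspace of directions can be served by one multiplier.

This is a question about quadratic forms. Suppose that quadratic forms $q_1,\dots,q_N$ on $\mathbb R^n$ satisfy

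$$\max_{1\le i\le N}q_i(x)\ge0\qquad\forall x\in\mathbb R^n.\tag{1.1}$$

Let $\rho(n,N)$ be the largest integer such that (1.1) always yields a convex combination of the $q_i$ with at least $\rho(n,N)$ nonnegative eigenvalues. Clearly $\rho(n,N)\ge1$.

Yuan's lemma [18] says that $\rho(n,2)=n$. Three forms are treated by Chen and Yuan [10], and families spanning a plane by Haeser [13]. Hiriart-Urruty [15] asked for an extension to any number of forms. The index theorems that go back to Milyutin (see Arutyunov [3], [4] and Agrachev and Lerario [2]) give a combination with fewer than $N$ negative eigenvalues. These bounds lose one dimension for each additional form, so they say nothing once $N>n+1$. Probabilistic methods give approximate or norm-dependent results on quadratic systems (see He, Luo, Nie and Zhang [14] and Barvinok and Rudelson [6]). They do not count nonnegative eigenvalues under (1.1) alone.

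We show that a large nonnegative subspace survives far beyond $N=n$, and that the loss is governed by the *square* of $\log N$. There are absolute constants $c_0,c_1>0$ such that

$$\rho(n,N)\ge\frac{c_0\,n}{\log^2(2nN)}\qquad\text{for all }n,N,\tag{1.2}$$

$$\rho(n,N)\le1+\frac{c_1\,n\,(\log L)^6}{L^2}\qquad\text{if }L=\log(N/n)\ge3.\tag{1.3}$$

Consequently, for fixed $\delta>0$ and $n\to\infty$,

$$\rho(n,N)=\frac n{(\log N)^{2+o(1)}}\qquad\text{when }n^{1+\delta}\le N\le e^{\sqrt n}.$$

Moreover, the least $N$ with $\rho(n,N)=1$ is $\exp(n^{1/2+o(1)})$. In the remaining range $n\le N\le n^{1+o(1)}$, our bounds determine $\rho(n,N)$ only up to a factor $O(\log^2n)$.

Section 2 proves (1.2). We rescale the space by a fixed point argument, in the spirit of Forster's isotropic position [12], and then select forms at random, in the spirit of Bourgain and Tzafriri [9]. Section 3 proves (1.3). Its combinatorial ingredient is adapted from the work of Balodis, Ben-David, Göös, Jain and Kothari [5] on the Alon–Saks–Seymour problem. Section 4 applies the results to regular local solutions of (P) whose multiplier set is a polytope. There the number of vertices of that polytope takes the place of $N$.

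## 2. Convex combinations of many quadratic forms

We identify a quadratic form with its symmetric matrix and write $A\preceq B$ if $B-A$ is positive semidefinite. The matrices $|A|$ and $\min(A,I)$ are obtained by applying the functions $|t|$ and $\min(t,1)$ to the eigenvalues of $A$. Logarithms are natural. Put

$$\kappa=\kappa(n,N)=5\log N+2\log n+3.$$

THEOREM 2.1. *Let $q_1,\dots,q_N$ be quadratic forms on $\mathbb R^n$ satisfying (1.1). Then some convex combination of them has at least $n/(128\kappa^2)$ nonnegative eigenvalues.*

The proof uses a way of recording that a form has some positive directions and comparatively little negative mass. A *certificate* for a symmetric $n\times n$ matrix $A$ is a triple $(\theta,\Pi,B)$, where $\theta>0$, $\Pi$ is a nonzero orthogonal projection, $B\succeq0$, $\Pi B=0$, and

$$\theta(\Pi-B)\preceq A,\qquad\theta(\Pi+B)\preceq|A|,\tag{2.1}$$

$$\operatorname{tr}W\le\kappa\ell,\qquad\text{where }W=\Pi+\min(B,I),\quad\ell=\operatorname{tr}\Pi.\tag{2.2}$$

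Note that $A$ is then positive definite on the $\ell$-dimensional range of $\Pi$.

LEMMA 2.2. *Let $g$ be a standard Gaussian vector in $\mathbb R^n$. If $\mathbb P\{\langle Ag,g\rangle>0\}\ge1/N$, then $A$ has a certificate.*

PROOF: The largest eigenvalue of $A$ is positive, and we may scale it to be 1. Let $1=\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues and $-\mu_1,-\mu_2,\dots$ the negative ones. Then

$$\frac1N\le\mathbb E\,e^{\langle Ag,g\rangle/4}=\prod_j(1-\lambda_j/2)^{-1/2}\prod_j(1+\mu_j/2)^{-1/2}.$$

We have $\log(1-\lambda/2)\ge-\lambda\log2$ for $0\le\lambda\le1$, and $\log(1+\mu/2)\ge\min(\mu,1)\log\frac32$ for $\mu\ge0$. Taking logarithms therefore gives

$$\sum_j\min(\mu_j,1)\le5\log N+2\sum_j\lambda_j.$$

Choose $\ell$ maximizing $\ell\lambda_\ell$ and put $\theta=\lambda_\ell$. Then $\theta\le1\le\ell\theta$. Since $\lambda_j\le\ell\theta/j$, we also have $\sum_j\lambda_j\le\ell\theta(1+\log n)$. Hence

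$$\sum_j\min(\mu_j/\theta,1)\le\frac1\theta\sum_j\min(\mu_j,1)\le(\kappa-1)\ell.$$

Let $\Pi$ project onto eigenvectors belonging to $\lambda_1,\dots,\lambda_\ell$, and let $B=(|A|-A)/(2\theta)$. Then (2.1) and (2.2) hold. ∎

The next lemma shows that positive directions add up when the matrices $W$ overlap little. It requires no bound on the matrices $B$.

LEMMA 2.3. *For $a=1,\dots,k$, let $(\theta_a,\Pi_a,B_a)$ be a certificate for $A_a$, with $W_a$ and $\ell_a$ as in (2.2). Repetitions are allowed. Then the number of positive eigenvalues of $\sum_aA_a/\theta_a$ is at least*

$$\sum_a\ell_a-16\sum_{a\ne b}\operatorname{tr}(W_aW_b).\tag{2.3}$$

PROOF: Decompose $\mathbb R^n$ orthogonally as $E_a\oplus G_a\oplus T_a$. Here $E_a$ is the range of $\Pi_a$, and $G_a$ is spanned by the eigenvectors of $B_a$ with eigenvalue at least 1. Thus $W_a$ is the identity on $E_a\oplus G_a$ and equals $B_a$ on $T_a$. Taking products over $a$ gives $(\mathbb R^n)^k=E\oplus G\oplus T$.

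Define $J:\mathbb R^n\to(\mathbb R^n)^k$ by $Jy=(W_a^{1/2}y)_a$. Then $JJ^{\mathsf T}=\operatorname{diag}(W_a)+\Delta$, where $\Delta$ is symmetric and

$$\operatorname{tr}\Delta^2=\sum_{a\ne b}\operatorname{tr}(W_aW_b).$$

The eigenvectors of $\Delta$ with eigenvalues in $[-\frac14,\frac14]$ span a subspace $V_0$ of codimension at most $16\operatorname{tr}\Delta^2$. With subscripts denoting components, put

$$V=\{v\in(E\oplus G)\cap V_0\mid(v+\Delta v)_G=0\}.$$

Then $\dim V\ge\dim E-16\operatorname{tr}\Delta^2$, which is the number (2.3).

Let $v\in V$ and $y=J^{\mathsf T}v$. We have $Jy=v+\Delta v$ and $\|\Delta v\|\le\frac14\|v\|$. Therefore

$$(Jy)_G=0,\qquad\|(Jy)_E\|\ge\tfrac34\|v\|,\qquad\|(Jy)_T\|\le\tfrac14\|v\|.$$

The first relation says that $y\perp G_a$ for every $a$. By (2.1),

$$\sum_a\frac{\langle A_ay,y\rangle}{\theta_a}\ge\sum_a\langle(\Pi_a-B_a)y,y\rangle=\|(Jy)_E\|^2-\|(Jy)_T\|^2\ge\tfrac12\|v\|^2.$$

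So $J^{\mathsf T}$ is injective on $V$, and $\sum_aA_a/\theta_a$ is positive definite on $J^{\mathsf T}V$. ∎

PROOF OF THEOREM 2.1: Let $r$ be the largest number of nonnegative eigenvalues of a convex combination of the $q_i$. Suppose that

$$r<\frac n{128\kappa^2}.\tag{2.4}$$

By compactness there is $\gamma>0$ such that the $(r+1)$-th largest eigenvalue of every convex combination is at most $-2\gamma$. Replace each $q_i$ by $q_i+\gamma I$. That eigenvalue is now at most $-\gamma$, and $\max_iq_i(x)>0$ for all $x\ne0$.

Put $\beta=\max_i\|q_i\|$ (operator norm) and $c=2\kappa/n$. Choose $\varepsilon\in(0,1)$ with $\varepsilon\beta/\gamma<c$, and consider the compact convex sets of symmetric matrices

$$\mathcal S=\{S\mid\varepsilon I\preceq S\preceq I\},\qquad\mathcal Z=\{Z\mid Z\succeq0,\ \operatorname{tr}Z\le\kappa\}.$$

For each $S\in\mathcal S$, the $N$ sets $\{x\mid q_i(Sx)>0\}$ cover $\mathbb R^n\setminus\{0\}$. By Lemma 2.2, at least one of the matrices $Sq_iS$ has a certificate.

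*Step 1: a lower bound for $\theta$.* Let $(\theta,\Pi,B)$ be a certificate for $A=Sq_iS$. Suppose that $\langle Ax,x\rangle\le-t\|x\|^2$ on a subspace of dimension at least $n/2-r$. We claim that $\theta>t$.

Otherwise (2.1) shows that $B$ has at least $n/2-r$ eigenvalues that are at least 1. Since $A$ is congruent to $q_i$, we have $\ell\le r$. Then (2.2) gives $n/2-r\le\operatorname{tr}W\le\kappa r$, contrary to (2.4).

*Step 2: choice of $S$.* Each $q_i$ is at most $-\gamma\|x\|^2$ on a subspace of codimension $r$. So Step 1 applies with $t=\gamma\varepsilon^2$ for every $S\in\mathcal S$. Together with (2.1), this gives

$$\gamma\varepsilon^2\le\theta\le\beta,\qquad\|B\|\le\beta/(\gamma\varepsilon^2).$$

Hence the set of all $(S,i,\theta,\Pi,B)$ such that $S\in\mathcal S$ and $(\theta,\Pi,B)$ is a certificate for $Sq_iS$ is compact. The matrix $W/\ell\in\mathcal Z$ is a continuous function on this set.

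Let $\Phi(S)$ be the convex hull of the matrices $W/\ell$ obtained from certificates for $Sq_1S,\dots,Sq_NS$. Let $\Psi(Z)$ be the set of maximizers of $\operatorname{tr}((cI-Z)S)$ over $S\in\mathcal S$. Both maps have nonempty convex values and closed graphs; for $\Phi$ this uses Carathéodory's theorem. Kakutani's fixed point theorem gives $S\in\mathcal S$ and $Z\in\mathcal Z$ with $S\in\Psi(Z)$ and $Z\in\Phi(S)$. Write

$$Z=\sum_ap_aW_a/\ell_a,\qquad p_a>0,\quad\sum_ap_a=1,\tag{2.5}$$

where $(\theta_a,\Pi_a,B_a)$ is a certificate for $A_a=Sq_{i_a}S$.

*Step 3: $Z\preceq cI$.* Take an orthonormal basis $e_j$ of eigenvectors of $Z$, with eigenvalues $z_j$. Since $S\in\Psi(Z)$, the number $\langle Se_j,e_j\rangle$ equals 1 if $z_j<c$ and equals $\varepsilon$ if $z_j>c$. As $\varepsilon I\preceq S\preceq I$, it follows that

$$Se_j=e_j\quad\text{if }z_j<c,\qquad Se_j=\varepsilon e_j\quad\text{if }z_j>c.$$

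At most $\kappa/c=n/2$ of the $z_j$ are at least $c$. Thus $S$ is the identity on a subspace of dimension at least $n/2$. Step 1 now applies with $t=\gamma$, so $\theta_a>\gamma$ for all $a$.

If some $z_j$ exceeded $c$, then (2.1) would give, for every $a$,

$$\langle W_ae_j,e_j\rangle\le\frac{\langle|A_a|e_j,e_j\rangle}{\gamma}\le\frac{\|A_ae_j\|}\gamma\le\frac{\varepsilon\beta}\gamma<c.$$

By (2.5) this implies $z_j<c$, a contradiction. Hence $Z\preceq cI$, and

$$\operatorname{tr}Z^2\le c\kappa=2\kappa^2/n.$$

*Step 4: random selection.* Put $m=n/(64\kappa^2)$. Take $\xi_a$ copies of the $a$-th certificate, where the $\xi_a$ are independent Poisson variables with means $mp_a/\ell_a$. Since $\mathbb E\,\xi_a(\xi_a-1)=(\mathbb E\,\xi_a)^2$, the expected value of (2.3) for this list is

$$m-16m^2\operatorname{tr}Z^2\ge\frac m2=\frac n{128\kappa^2}>r.$$

By Lemma 2.3, some nonzero nonnegative combination of the matrices $Sq_iS$ has more than $r$ positive eigenvalues. Since $S$ is invertible, the same holds for a convex combination of the $q_i$. This contradiction proves the theorem. ∎

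## 3. Sharpness of the square of the logarithm

Theorem 2.1 shows that $\rho(n,N)=1$ forces $\log N$ to be at least of order $\sqrt n$ for large $n$. We now show that this is nearly attained. All constants implied by $O(\cdot)$ are absolute.

THEOREM 3.1. *There is an absolute constant $c_2$ with the following property. For every $n\ge2$ there are at most $\exp(c_2\sqrt n\log^3n)$ quadratic forms on $\mathbb R^n$ whose maximum is positive at every $x\ne0$, and each of whose convex combinations has at most one nonnegative eigenvalue.*

We need two lemmas. The first is a version of the construction in [5], including its use of the addressing device of Aaronson, Ben-David and Kothari [1]. In [5] that construction shows the near optimality of another squared logarithm, the one in Yannakakis' bound for the clique versus independent set problem [17]. We prove the form that we need.

LEMMA 3.2. *For $n\ge2$ there are a set $V$ with $|V|=O(n\log n)$ and a family $\mathcal F$ of pairs $(A,B)$, where $\emptyset\ne A\subset B\subset V$ and $|B|=O(\sqrt n\log^2n)$, such that:*

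(i) *for every $Z\subset V$ with $|Z|\le2n$, some $(A,B)\in\mathcal F$ has $A\cap Z=\emptyset$;*

(ii) *for all $(A,B),(A',B')\in\mathcal F$, at least one of $A\cap B'$ and $A'\cap B$ is nonempty.*

PROOF: Choose a prime $p$ with $\sqrt{8n}\le p\le2\sqrt{8n}$. Let $G$ be the set whose elements are the $p^2$ points and the $p^2+p$ lines of the affine plane over $\mathbb F_p$. We define two types of pairs in $G$.

*Type 0.* The set $A$ consists of at most $\lceil2p\log p\rceil$ points and is disjoint from at most $5p+1$ lines. The set $B$ consists of $A$ and those lines.

*Type 1.* The set $A$ has one element, a line $e$. The set $B$ consists of $e$ and the $p$ points on $e$.

A pair of type 0 and a pair of type 1 always satisfy (ii). Indeed, either $e$ passes through one of the points chosen in type 0, or it is one of the missed lines.

Let $Z\subset G$ with $|Z|\le2n\le p^2/4$. We show that each type contains a pair with $A\cap Z=\emptyset$. For type 1, take a line that is not an element of $Z$.

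For type 0, let $z$ be the number of points in $Z$, and $z_e$ the number of them on the line $e$. Counting incidences gives $\sum_ez_e=(p+1)z$ and $\sum_ez_e^2=z^2+pz$. Hence

$$\sum_e(z_e-z/p)^2=pz-z^2/p\le p^3/4.$$

Since $z/p\le p/4$, at most $4p$ lines have $z_e>p/2$. Choose $\lceil2p\log p\rceil$ points outside $Z$, independently and uniformly. Each line with $z_e\le p/2$ is missed with probability at most $(1-\frac1{2p})^{2p\log p}\le1/p$. Some choice therefore misses at most $p+1$ of these lines, and at most $5p+1$ lines in all.

Now put $t=\lceil\log_2(2n+1)\rceil$. Let $V$ be the disjoint union of $t$ copies $G_1,\dots,G_t$ of $G$ and the set $\{0,1\}^t$. To form a member of $\mathcal F$, choose $w\in\{0,1\}^t$, choose a pair $(A_s,B_s)$ of type $w_s$ in each $G_s$, and put

$$A=\{w\}\cup A_1\cup\dots\cup A_t,\qquad B=\{w\}\cup B_1\cup\dots\cup B_t.$$

The size estimates are immediate. Since $2^t>2n$, we can choose $w\notin Z$, and (i) follows. Two members with the same $w$ share the element $w$. Two members with different $w$ have opposite types in some $G_s$. This proves (ii). ∎

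LEMMA 3.3. *Let $R=|V|$ and $\varepsilon=1/(26n^2R^2)$. There are linear functionals $\varphi_v$ $(v\in V)$ on $\mathbb R^n$, of norm at most 1, such that for each unit vector $x$, fewer than $2n$ indices $v$ satisfy $|\varphi_v(x)|<2\varepsilon$.*

PROOF: Choose all coefficients of the $\varphi_v$ independently and uniformly in $[-n^{-1/2},n^{-1/2}]$. A unit vector $x$ has a coordinate of modulus at least $n^{-1/2}$, so $\varphi_v(x)$ has density at most $n/2$. Thus $\mathbb P\{|\varphi_v(x)|<4\varepsilon\}\le4n\varepsilon$.

Take a $2\varepsilon$-net of the unit sphere with at most $(3/(2\varepsilon))^n$ points. If the conclusion fails, then at some point of the net, $2n$ of the functionals have modulus less than $4\varepsilon$. The probability of this is at most

$$\Big(\frac3{2\varepsilon}\Big)^nR^{2n}(4n\varepsilon)^{2n}=(24n^2R^2\varepsilon)^n<1.\qquad∎$$

PROOF OF THEOREM 3.1: With $\mathcal F$, $\varepsilon$ and $\varphi_v$ as above, put

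$$\mu=512\,\varepsilon^{-8},\qquad\eta=\frac{\varepsilon}{10\sqrt{\mu R}}.$$

For each $(A,B)\in\mathcal F$ fix an element $a\in A$. For each $u\in(\eta\mathbb Z\cap[-1,1])^B$ with $|u_v|\ge\varepsilon$ for all $v\in A$, define

$$\ell(y)=\frac{\varphi_a(y)}{u_a},\qquad d(y)=\sum_{v\in B}\big(\varphi_v(y)-u_v\ell(y)\big)^2,$$

$$q(y)=\ell(y)^2-\mu\,d(y)-\tfrac12\|y\|^2.\tag{3.1}$$

Note that $\|\ell\|\le1/\varepsilon$. If $b=O(\sqrt n\log^2n)$ bounds the sizes $|B|$, there are at most $(2(R+1)(1+2/\eta))^b$ such forms. Both $R$ and $1/\eta$ are bounded by powers of $n$, so this number is $\exp(O(\sqrt n\log^3n))$.

*The maximum is positive.* Let $\|x\|=1$. By Lemmas 3.2(i) and 3.3, some $(A,B)\in\mathcal F$ has $|\varphi_v(x)|\ge2\varepsilon$ for all $v\in A$. For $v\in B$, obtain $u_v$ by rounding $\varphi_v(x)$ towards zero to a multiple of $\eta$. This $u$ is admissible, and

$$|\ell(x)-1|\le\eta/\varepsilon\le\tfrac1{10},\qquad|\varphi_v(x)-u_v\ell(x)|\le2\eta/\varepsilon\quad(v\in B).$$

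Hence $q(x)\ge0.81-0.04-0.5>0$.

*No convex combination is nonnegative on a plane.* Index the forms (3.1) and their data by $j$. Suppose that a convex combination $\sum_j\alpha_jq_j$ is nonnegative on a two-dimensional subspace $U$, with orthonormal basis $y_1,y_2$. From now on all functionals are restricted to $U$.

Put $D_j=d_j(y_1)+d_j(y_2)$. Since $d_j$ is positive semidefinite, $d_j(y)\le D_j$ for every unit $y\in U$. Evaluating the combination at $y_1$ and $y_2$ gives

$$\mu\sum_j\alpha_jD_j\le\sum_j\alpha_j\|\ell_j\|^2\le\varepsilon^{-2}.$$

Put $\sigma=\varepsilon^2/8$, and call $j$ *good* if $D_j\le\sigma^2$. The other indices have total weight at most $1/(\mu\varepsilon^2\sigma^2)$. So for every unit $y\in U$,

$$\sum_{j\text{ not good}}\alpha_j\ell_j(y)^2\le\frac1{\mu\varepsilon^4\sigma^2}=\frac18.\tag{3.2}$$

Let $j$ and $k$ be good. By Lemma 3.2(ii), after exchanging them if necessary, there is $v\in A_j\cap B_k$. Both $u^j_v\ell_j$ and $u^k_v\ell_k$ are within $\sigma$ of $\varphi_v$, and $|u^j_v|\ge\varepsilon$. Therefore

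$$|\det(\ell_j,\ell_k)|=\frac{|\det(u^j_v\ell_j-u^k_v\ell_k,\ \ell_k)|}{|u^j_v|}\le\frac{2\sigma}{\varepsilon^2}=\frac14.\tag{3.3}$$

If some good $k$ has $\|\ell_k\|\ge\frac12$, choose a unit $y\in U$ with $\ell_k(y)=0$. By (3.3), $|\ell_j(y)|\le\frac12$ for every good $j$. If there is no such $k$, the same bound holds for any unit $y\in U$. In either case (3.1) and (3.2) give

$$\sum_j\alpha_jq_j(y)\le\tfrac14+\tfrac18-\tfrac12<0,$$

a contradiction. ∎

COROLLARY 3.4. *Estimate (1.3) holds whenever $L=\log(N/n)\ge3$.*

PROOF: Put $h=\lfloor c_3L^2/(\log L)^6\rfloor$, where $0<c_3\le1$ and $8c_2\sqrt{c_3}\le1$. Take $c_1=2/c_3$. If $h<2$, the right side of (1.3) exceeds $n$ and there is nothing to prove.

If $h\ge2$, then $c_2\sqrt h\log^3h\le L$. So Theorem 3.1 provides a family of at most $N/n$ forms on $\mathbb R^h$. Split the coordinates of $\mathbb R^n$ into $\lceil n/h\rceil$ blocks of size at most $h$. Place this family, restricted to a subspace if necessary, on each block. We obtain at most $N$ forms on $\mathbb R^n$ whose maximum is positive on the unit sphere. Each convex combination of them has at most one positive eigenvalue per block.

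Subtract $\tau\|x\|^2$ from every form, with $\tau>0$ small enough to preserve (1.1). Every convex combination then has at most $\lceil n/h\rceil$ nonnegative eigenvalues. Repeating forms to bring their number to $N$, we get $\rho(n,N)\le\lceil n/h\rceil$, which implies (1.3). ∎

COROLLARY 3.5. *Fix $\delta>0$. As $n\to\infty$,*

$$\rho(n,N)=\frac n{(\log N)^{2+o(1)}}$$

*uniformly for $n^{1+\delta}\le N\le e^{\sqrt n}$. The least $N$ with $\rho(n,N)=1$ is $\exp(n^{1/2+o(1)})$.*

PROOF: In the stated range,

$$\kappa\le7\log N+3,\qquad\frac\delta{1+\delta}\log N\le L\le\log N,\qquad\frac n{\log^2N}\ge1.$$

The first assertion follows from Theorem 2.1 and Corollary 3.4. The second follows from Theorems 2.1 and 3.1. ∎

## 4. The second-order Kuhn–Tucker type necessary condition

Let $\bar x$ be feasible for (P), and let $I(\bar x)$ be the set of indices at which $\max_if_i(\bar x)$ is attained. Denote by $C(\bar x)$ and $K(F(\bar x))$ the cones generated by $C-\bar x$ and $K-F(\bar x)$. Following Zowe and Kurcyusz [19], we call $\bar x$ *regular* if

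$$F'(\bar x)C(\bar x)-K(F(\bar x))=Y.$$

A *multiplier* is a pair $(\alpha,\Lambda)$, where $\alpha$ is a probability vector supported on $I(\bar x)$ and

$$\Lambda\in K^*,\qquad\langle\Lambda,F(\bar x)\rangle=0,\qquad\sum_i\alpha_if_i'(\bar x)-\Lambda\circ F'(\bar x)\in C(\bar x)^*.$$

Here the star denotes the cone of continuous linear functionals that are nonnegative on the given cone. We use the cone of critical directions

$$D(\bar x)=\{h\in C(\bar x)\mid F'(\bar x)h\in K(F(\bar x)),\ f_i'(\bar x)h\le0\ \ \forall i\in I(\bar x)\}.$$

THEOREM 4.1. *Let $\bar x$ be a regular local solution of (P), with $f_1,\dots,f_N,F$ twice continuously differentiable near $\bar x$. Assume that the set of multipliers is the convex hull of $\nu$ points. Let $H\subset D(\bar x)$ be a linear subspace of finite dimension $n\ge1$. Then there are a multiplier $(\alpha,\Lambda)$ and a subspace $H_0\subset H$ such that*

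$$\dim H_0\ge\rho(n,\nu)\ge\frac n{128\,(5\log\nu+2\log n+3)^2}$$

*and*

$$\sum_i\alpha_if_i''(\bar x)(h,h)-\langle\Lambda,F''(\bar x)(h,h)\rangle\ge0\qquad\forall h\in H_0.\tag{4.1}$$

*The number $\rho(n,\nu)$ cannot be replaced by a larger integer.*

PROOF: We use the following standard condition, which is [8, Theorem 3.45] with $\{0\}$ as the convex subset of the second-order tangent set. Let $\bar z$ minimize $g$ locally subject to $G(z)\in Q$, where $g$ and $G$ are $C^2$ maps on a Banach space and $Q$ is closed and convex. Suppose that the range of $G'(\bar z)$ minus the cone generated by $Q-G(\bar z)$ is the whole target space. Let $d$ satisfy $g'(\bar z)d\le0$ and $G(\bar z)+sG'(\bar z)d\in Q$ for small $s>0$. Then the second derivative of the Lagrangian in the direction $d$ has nonnegative supremum over the Lagrange multipliers.

Apply this with $z=(x,t)$, $g(z)=t$, $\bar z=(\bar x,\max_if_i(\bar x))$ and

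$$G(x,t)=\big((f_i(x)-t)_i,\ F(x),\ x\big),\qquad Q=\mathbb R^N_-\times K\times C.$$

The condition on $G'(\bar z)$ holds in the last two components because $\bar x$ is regular. It then holds in the first component by taking a sufficiently large increment of $t$. The Lagrange multipliers correspond to the pairs $(\alpha,\Lambda)$ above, and $d=(h,0)$ is admissible for every $h\in D(\bar x)$.

The left side of (4.1) is linear in $(\alpha,\Lambda)$. Hence the $\nu$ forms on $H$ given by the generating multipliers satisfy (1.1). The definition of $\rho$ and Theorem 2.1 now provide $(\alpha,\Lambda)$ and $H_0$.

For the last assertion, take $X=C=\mathbb R^n$ and $Y=\{0\}$, and let $f_1,\dots,f_\nu$ be quadratic forms that satisfy (1.1) and are extremal for $\rho(n,\nu)$. Then $\bar x=0$ is a solution, $D(0)=\mathbb R^n$, and the multipliers are all probability vectors. ∎

For the unconstrained problem

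$$(P_1)\qquad\text{minimize }\ \max_{1\le i\le N}f_i(x),\qquad x\in\mathbb R^n,$$

the multiplier set is always a polytope.

COROLLARY 4.2. *Let $\bar x$ be a local solution of $(P_1)$ with $C^2$ data. Suppose that the gradients $f_i'(\bar x)$, $i\in I(\bar x)$, span a space of dimension $k<n$, and let $H$ be its orthogonal complement. Then for some multiplier $\alpha$, the form $\sum_i\alpha_if_i''(\bar x)$ is nonnegative on a subspace of $H$ of dimension at least*

$$\frac{n-k}{128\,\big(5(k+1)\log N+2\log n+3\big)^2}.$$

PROOF: The multipliers are the nonnegative solutions, indexed by $I(\bar x)$, of a linear system of rank at most $k+1$. A vertex has at most $k+1$ nonzero coordinates and is determined by its support. So there are at most $N^{k+1}$ vertices, and Theorem 4.1 applies to $H$. ∎

REMARK: These conditions depend on the minimax problem being discrete. Consider the infinite family

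$$q_u(x)=\langle u,x\rangle^2-\tfrac34\|x\|^2,\qquad\|u\|=1.$$

Its maximum is $\frac14\|x\|^2$. Every average of its members has the form $P-\frac34I$ with $P\succeq0$ and $\operatorname{tr}P=1$. Such a matrix has at most one nonnegative eigenvalue, however large $n$ is. By Corollary 3.5, the least size of a finite family with this property is $\exp(n^{1/2+o(1)})$.

## References

1. S. Aaronson, S. Ben-David and R. Kothari, *Separations in query complexity using cheat sheets*, Proc. 48th ACM Symposium on Theory of Computing (2016), 863–876.
2. A. Agrachev and A. Lerario, *Systems of quadratic inequalities*, Proc. London Math. Soc. **105** (2012), 622–660.
3. A.V. Arutyunov, *Second-order conditions in extremal problems. The abnormal points*, Trans. Amer. Math. Soc. **350** (1998), 4341–4365.
4. A.V. Arutyunov, *Two problems of the theory of quadratic maps*, Funct. Anal. Appl. **46** (2012), 225–227.
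5. K. Balodis, S. Ben-David, M. Göös, S. Jain and R. Kothari, *Unambiguous DNFs and Alon–Saks–Seymour*, Proc. 62nd IEEE Symposium on Foundations of Computer Science (2021), 116–124.
6. A. Barvinok and M. Rudelson, *When a system of real quadratic equations has a solution*, Adv. Math. **403** (2022), 108391.
7. A. Ben-Tal and J. Zowe, *Necessary and sufficient optimality conditions for a class of nonsmooth minimization problems*, Math. Programming **24** (1982), 70–91.
8. J.F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems*, Springer, New York 2000.
9. J. Bourgain and L. Tzafriri, *Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis*, Israel J. Math. **57** (1987), 137–224.
10. X. Chen and Y. Yuan, *A note on quadratic forms*, Math. Programming **86** (1999), 187–197.
11. V.F. Dem'yanov and V.N. Malozemov, *Introduction to minimax*, Moscow 1972 (in Russian).
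12. J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci. **65** (2002), 612–625.
13. G. Haeser, *An extension of Yuan's lemma and its applications in optimization*, J. Optim. Theory Appl. **174** (2017), 641–649.
14. S. He, Z.-Q. Luo, J. Nie and S. Zhang, *Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization*, SIAM J. Optim. **19** (2008), 503–523.
15. J.-B. Hiriart-Urruty, *Potpourri of conjectures and open questions in nonlinear analysis and optimization*, SIAM Review **49** (2007), 255–273.
16. D.V. Luu, *On necessary optimality conditions for discrete minimax problems*, Acta Math. Vietnamica **16**, No. 2 (1991).
17. M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci. **43** (1991), 441–466.
18. Y. Yuan, *On a subproblem of trust region algorithms for constrained optimization*, Math. Programming **47** (1990), 53–63.
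19. J. Zowe and S. Kurcyusz, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim. **5** (1979), 49–62.
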